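\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb,times}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\q}{\mathfrak q}
\newcommand{\dW}{d_{\mathsf W}}
\newcommand{\dTV}{d_{\mathsf{TV}}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\sz}{\mathrm{sz}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Universality of Singularities and the Possible Convergence Rates of Latent Topic Models}
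\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all optimal local rates of convergence that occur in Latent Dirichlet Allocation at identifiable, strictly positive topics. For every document length $m\geq3$ they are $n^{-1/2}$, $n^{-1/4}$, and $n^{-\rho}$ for each rational $0<\rho\leq1/6$. Each is the exact rate of the maximum likelihood estimator at some parameter with distinct topics, and $\rho$ can be exponentially small in the number $K$ of topics. In particular, the general $n^{-1/4}$ rate stated by \citet{wang} does not hold, although it is valid when $m\geq K$. The main tool is a universality theorem: every compact real algebraic set, together with the singularities of its defining equations, is the set of equivalent parameters of a topic model. It follows that deciding identifiability is computationally hard. For $m\geq5$, universality extends to unknown Dirichlet parameters and to finite mixtures of multinomials.
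\end{abstract}

\section{Introduction}

\emph{Latent Dirichlet Allocation (LDA)}, due to \citet{blei}, is the standard probabilistic model for the themes of a text corpus. Its parameter is a list $\bt=(\theta_1,\dots,\theta_K)$ of $K$ topics, each a point of the simplex $\Delta^{V-1}$ of distributions on a vocabulary $[V]$. A document is produced by drawing proportions $h\in\Delta^{K-1}$ from a prior $\nu_0$, and then $m$ independent words from $\sum_kh_k\theta_k$. Its law is
\begin{equation}
p_\bt(\ell_1,\dots,\ell_m)=\E_{h\sim\nu_0}\prod_{i=1}^m\sum_{k=1}^Kh_k\theta_k(\ell_i),\qquad \ell_1,\dots,\ell_m\in[V].
\label{eq:model}
\end{equation}
We observe $n$ independent documents, with $K,V,m$ fixed, and measure error by the Wasserstein distance
\[
\dW(\bt,\bt')=\min_\sigma\sum_{k=1}^K\|\theta_k-\theta'_{\sigma(k)}\|_1,
\]
where $\sigma$ runs over the permutations of $[K]$.

Three words per document suffice to estimate linearly independent topics at the rate $n^{-1/2}$ \citep{anand12,anand14}. \citet{wang} asked what happens when no such condition is imposed. He attached an order of degeneracy to each parameter and concluded that it never exceeds two. According to that paper, every parameter has finitely many equivalents once $m\geq2$, and the maximum likelihood estimator (MLE) approaches one of them at the rate $n^{-1/4}$ or better. It left open whether distinct but linearly dependent topics always have the rate $n^{-1/2}$ when $m\geq3$.

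We show that the answer to Wang's question is very different. For any polynomial map $f$ with a nonempty compact zero set and any $m\geq3$, we construct a topic model in which, in suitable analytic coordinates $(x,y)$, the total variation distance to the truth is comparable to $\|f(x)\|+\|y\|$ (Theorem~\ref{thm:univ}). The number of topics is linear in the size of $f$. From this we obtain the complete list of optimal local rates at identifiable parameters (Theorems~\ref{thm:spectrum} and~\ref{thm:mle}):
\[
n^{-1/2},\qquad n^{-1/4},\qquad n^{-\rho}\ \ \text{with }\rho\in\mathbb Q\cap(0,1/6].
\]
All of them occur with distinct, strictly positive topics and a correctly specified $K$. We also describe the effect of document length (Theorem~\ref{thm:worst}). If $K\leq m$, only the first two rates occur. If $K\geq Cm$, then $1/\rho$ can exceed $m^{cK/m}$, where $c,C>0$ are absolute constants.

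The construction places the topics at the vertices of regular $m$-gons in pairwise independent planes. The lower moments of a document fix everything except the angle of each polygon. The moment of order $m$ couples these angles, and an interpolation argument lets us choose the coupling freely. The polygons then behave like the bars of a planar linkage, and linkages can evaluate polynomials.

\subsection{Related work}

The parametric rate is known under linear independence \citep{anand12,anand14} and under anchor word conditions \citep{arora}. The strongest results we know without such conditions use long documents. For finite mixtures of multinomials $2K-1$ words are enough \citep{rabani}. \citet{do} relate LDA to these mixtures through moment tensors, and obtain identifiability from $2K-1$ words when the total Dirichlet concentration is known. \citet{nguyenho} treat unknown concentration with $2K$ words and obtain the rate $n^{-1/2}$, up to logarithms, at distinct topics. Our subject is the range $3\leq m<K$. Lemma~\ref{lem:moments} below is the analogue, for exchangeable priors, of the moment correspondence in \citet{do}.

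Slow rates in singular mixtures go back to \citet{chen}. For univariate strongly identifiable mixtures, the reciprocal of the minimax exponent is linear in the number of components \citep{heinrich}. \citet{ho16,ho19} showed that rates in Gaussian and skew-normal mixtures are governed by particular systems of polynomial equations, and \citet{watanabe} developed a general theory of singular models. These works start from a model and analyze the singularities that it has. We show that a single standard model contains arbitrary ones. We are not aware of an earlier universality theorem for statistical rates of convergence.

Universality theorems in geometry are due to \citet{mnev} and \citet{vakil}, among others. Closest to our proof is the universality of planar linkages \citep{kempe,km}. Lemma~\ref{lem:circles} borrows from that subject the idea of building multiplication out of inversion. Closest in subject is the work of \citet{shitov}, who encodes the solvability of polynomial systems in tensor rank and symmetric rank. To control a rate we must preserve the ideal of the system as well as its solvability, and we must do so with equally weighted points in a simplex. The gaps in Theorem~\ref{thm:spectrum} come from an elementary argument of the kind used for second-order rigidity \citep{connelly}. Similar gaps are known for \L ojasiewicz exponents in two complex variables \citep{ploski}.

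\subsection{Limitations and future directions}

The parameters we construct are special. By the constant rank theorem, the identifiable parameters with a rate slower than $n^{-1/2}$ form a null set. Theorem~\ref{thm:univ} uses nonnegativity of word probabilities to exclude unwanted solutions, so some entries of its topics are small. This is not so for the family in Theorem~\ref{thm:worst}(2), which can be placed arbitrarily near the uniform distribution.

For fixed $m\geq3$ we locate the largest order of degeneracy between $2^{\Omega(K)}$ and $2^{O(K^2)}$, and we do not know its true growth. At a general parameter our lower bound is local minimax, as in \citet{wang}. We prove that the MLE is slow under the true distribution itself only for the parameters that we construct. Finally, we do not treat unknown priors when $m$ is $3$ or $4$.

\subsection{Additional notations}

Let $\Theta=(\Delta^{V-1})^K$, and let $H$ be the affine hull of $\Delta^{V-1}$. Eq.~\eqref{eq:model} defines $p_\bt$ as a polynomial map on $H^K$. Total variation distance and Kullback--Leibler divergence are $\dTV$ and $\kl$. The unit circle in $\C$ is $\mathbb T$, and $(a)_j=a(a+1)\cdots(a+j-1)$.

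For real analytic maps $F$ and $G$, we write $F\simeq G$ at a point if, near that point, $F=MG$ and $G=M'F$ for analytic matrix functions $M,M'$. Equivalently, the components of $F$ and $G$ generate the same ideal of germs. This implies $\|F\|\asymp\|G\|$ near the point. The \emph{size} $\sz(f)$ of a polynomial map $f$ on $\R^d$ is $d$ plus the sum of the degrees of all monomials in all of its components.

\section{Main results}

\subsection{Assumptions and finite identifiability}

Let $\nu_0$ be exchangeable. For $t\in\R^K$ put $M_j(t)=\E_{\nu_0}\langle h,t\rangle^j$ and $s_j(t)=\sum_kt_k^j$. Since $M_j$ is symmetric and homogeneous, for $j\leq K$ it has a unique expression
\begin{equation}
M_j=\kappa_js_j+\text{a polynomial in }s_1,\dots,s_{j-1}.
\label{eq:kappa}
\end{equation}
We use two assumptions.
\begin{enumerate}
\item[(A1)] All entries of the true topics are positive.
\item[(A2)] $\nu_0$ is known and exchangeable, and $\kappa_j\neq0$ for $j\leq\min(m,K)$.
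\end{enumerate}
Here $\kappa_1=1/K$, $\kappa_2=\E[h_1^2-h_1h_2]$ and $\kappa_3=\E[h_1^3-3h_1^2h_2+2h_1h_2h_3]$. \citet{wang} assumes $\kappa_2,\kappa_3>0$, so for $m=3$ all of his priors satisfy (A2). For every $m$, (A2) holds for the finite mixture prior, where $\kappa_j=1/K$. It also holds for the symmetric Dirichlet prior with parameter $\alpha$, where $\kappa_j=(j-1)!\,\alpha/(K\alpha)_j$ by Eq.~\eqref{eq:dirichlet}. We assume (A2) unless we say otherwise.

\begin{definition}
Parameters $\bt,\bt'\in\Theta$ are \emph{equivalent} if $p_\bt=p_{\bt'}$. A parameter is \emph{finitely identifiable} if it has finitely many equivalents, and \emph{identifiable} if each of them is a relabeling of its topics.
\end{definition}

\begin{example}\label{ex:line}
Let $V=2$, $K>m$ and $\theta_k=(t_k,1-t_k)$ with distinct $t_k\in(0,1)$. The law $p_\bt$ depends only on $s_1(t),\dots,s_m(t)$. These have a Vandermonde Jacobian of rank $m$, so the equivalents of $\bt$ contain a manifold of dimension $K-m$.
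\end{example}

\begin{remark}
Example~\ref{ex:line} contradicts Lemma~6 of \citet{wang}, in the numbering of the arXiv version. The gap lies in the proof of Lemma~5 there. The first-order degeneracy criterion is an infimum over directions. When it is zero, the linear term of $p_{\bt'}-p_\bt$ vanishes in some direction, but the proof drops that term in every direction. Along a curve, the linear term can cancel terms of higher order.
\end{remark}

One might hope that Example~\ref{ex:line} is only a matter of counting parameters, and that the $n^{-1/4}$ rate survives wherever identifiability holds. Our first theorem shows that the cancellations can be arbitrary.

\begin{theorem}[Universality]\label{thm:univ}
Let $m\geq3$, and let $f$ be a real polynomial map on $\R^d$ whose zero set $Z$ is compact and contains $0$. There are $K\leq Cm^2\sz(f)$ and $V\leq Cm\,\sz(f)$, with $C$ absolute, and an analytic diffeomorphism $\Psi$ from a neighborhood of $Z\times\{0\}$ in $\R^d\times\R^{K(V-1)-d}$ onto an open set of parameters with distinct, strictly positive topics, such that the following hold for $\bt=\Psi(0,0)$ and every prior satisfying \textup{(A2)}.
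\begin{enumerate}
\item A parameter in $\Theta$ is equivalent to $\bt$ if and only if it is a relabeling of $\Psi(x,0)$ for some $x\in Z$. This $x$ is unique.
\item At every point of $Z\times\{0\}$,
\[
p_{\Psi(x,y)}-p_\bt\simeq(f(x),y).
\]
\end{enumerate}
\end{theorem}

By the first part, the equivalents of a parameter, taken up to relabeling, can be homeomorphic to any nonempty compact real algebraic set. This includes finite sets of every positive cardinality and, by the Nash--Tognoli theorem \citep[Ch.~14]{bcr}, every closed smooth manifold. By the second part, the KL divergence is locally comparable to $\|f(x)\|^2+\|y\|^2$. When $Z=\{0\}$ the parameter is identifiable, and its singularity is that of $f$.

\subsection{Order of degeneracy}

Let $\bt$ be identifiable and satisfy (A1). For small $r>0$, the function
\[
\mu_\bt(r)=\min\{\dTV(p_{\bt'},p_\bt):\ \bt'\in\Theta,\ \dW(\bt',\bt)=r\}
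\]
is positive, semialgebraic and $O(r)$. It has a Puiseux expansion at $0$ \citep{bcr}, which justifies the next definition.

\begin{definition}[Order of degeneracy]
The \emph{order of degeneracy} $\q(m;\bt)$ is the rational number $\q\geq1$ such that $\mu_\bt(r)\asymp r^{\q}$ as $r\to0$.
\end{definition}

This is the \L ojasiewicz exponent of $\bt'\mapsto p_{\bt'}-p_\bt$. It replaces the integer order of \citet{wang}, and it equals $1$ exactly when $\bt$ is first-order identifiable in his sense. Theorem~\ref{thm:mle} shows that the optimal local rate is $n^{-1/(2\q)}$. By Lemma~\ref{lem:moments}, neither identifiability nor $\q$ depends on which prior satisfying (A2) is used.

\subsubsection{Possible orders}

\begin{theorem}\label{thm:spectrum}
Fix $m\geq3$. As $K$, $V$ and the identifiable parameter $\bt$ satisfying \textup{(A1)} vary, the set of values of $\q(m;\bt)$ is exactly
\[
\mathcal Q=\{1,2\}\cup\big(\mathbb Q\cap[3,\infty)\big).
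\]
Each value is attained at a parameter with distinct topics.
\end{theorem}

Thus distinct topics need not be first-order identifiable, even when they are identifiable. This answers the open question of \citet{wang}.

\subsubsection{The largest order}

Let $\q^*(K,m)$ be the supremum of $\q(m;\bt)$ over all vocabularies and all identifiable parameters that satisfy (A1) and have at most $K$ topics.

\begin{theorem}\label{thm:worst}
\begin{enumerate}
\item If $m\geq K$, every parameter is identifiable. Under \textup{(A1)}, its order is $1$ if its topics are distinct and $2$ otherwise.
\item For $m\geq6$ and $d\geq1$, there is an identifiable parameter with $K=m+d(2m-1)$ distinct, strictly positive topics on $V=d+2$ words whose order is at least $m^d$.
\item There are absolute constants $c,C>0$ such that, for $m\geq3$ and $K\geq Cm$,
\[
m^{cK/m}\leq\q^*(K,m)\leq(2m)^{K^2}.
\]
\end{enumerate}
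\end{theorem}

By part 1 and Example~\ref{ex:line}, all parameters are finitely identifiable exactly when $m\geq K$. Part 2 with $d=1$ shows that, for $m\geq6$, the $n^{-1/4}$ rate already fails at an identifiable parameter when $K=3m-1$. For instance, with three words in the vocabulary and six per document, there are $17$ identifiable topics whose optimal local rate is no faster than $n^{-1/12}$.

Part 1 needs all of (A2). Under the conditions $\kappa_2,\kappa_3>0$ alone, long documents may not help.

\begin{proposition}\label{prop:prior}
For every $K\geq3$ there is an exchangeable prior with a smooth density and $\kappa_2,\kappa_3>0$ for which, for every $m\geq3$, the equivalence of parameters and the orders of degeneracy are the same as for $m=3$.
\end{proposition}

\subsubsection{Checking identifiability}

First-order identifiability is a rank condition and can be checked by linear algebra \citep{wang}. Identifiability itself is much harder to check. Recall that $\exists\R$ is the class of problems reducible in polynomial time to the solvability of real polynomial systems, and that it contains NP.

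\begin{proposition}\label{prop:hard}
Fix $m\geq4$. Given distinct, strictly positive topics with real algebraic entries, it is $\exists\R$-hard to decide whether they fail to be identifiable. This remains true under the promise that they are either identifiable or not finitely identifiable. The same holds for $m=3$ if zero entries are allowed.
\end{proposition}

\subsection{MLE and its convergence rate}

Let $\hat\bt_n$ maximize the likelihood of the $n$ documents over a compact set $\Theta_0\subseteq\Theta$ that contains a neighborhood of the true parameter. One may take $\Theta_0=\Theta$.

\begin{theorem}\label{thm:mle}
Let $\bt$ be identifiable and satisfy \textup{(A1)}, and put $r_n=n^{-1/(2\q(m;\bt))}$.
\begin{enumerate}
\item \emph{(Rate of the MLE.)} $\dW(\hat\bt_n,\bt)=O_{\mathbb P}(r_n)$ under $p_\bt$.
\item \emph{(Local minimax bound.)} There is $c>0$ such that, for large $n$, every estimator $\widetilde\bt$ satisfies
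\[
\sup_{\bt':\,\dW(\bt',\bt)\leq r_n}\E_{\bt'}\,\dW(\widetilde\bt,\bt')\geq cr_n.
\]
\item \emph{(Exactness at the truth.)} For every $m\geq3$ and $\q\in\mathcal Q$, the parameter of order $\q$ in Theorem~\ref{thm:spectrum} can be chosen so that, for some $c>0$,
\[
\liminf_{n\to\infty}\mathbb P_\bt\big(\dW(\hat\bt_n,\bt)\geq cr_n\big)>0.
\]
\end{enumerate}
\end{theorem}

Parts 1 and 2 are standard consequences of the definition of $\q$. Part 3 says that the slow rates appear under one fixed distribution, with no supremum over alternatives.

Our last theorem shows that these phenomena are not caused by the prior being known.

\begin{theorem}\label{thm:unknown}
Let $m\geq5$. Suppose that $\nu_0$ is an unknown member of one of two families: the Dirichlet distributions with parameter in $(0,\infty)^K$, or the finite mixture priors $\sum_k\pi_k\delta_{e_k}$ with positive weights. Then Theorem~\ref{thm:univ} holds for the joint parameter $(\bt,\nu_0)$, with additional coordinates in $y$. On $\{y=0\}$ the prior is any prescribed exchangeable member of the family. Consequently, for each $\q\in\mathcal Q$ there is an identifiable joint parameter at which all three conclusions of Theorem~\ref{thm:mle} hold with $r_n=n^{-1/(2\q)}$, the MLE being taken over any compact neighborhood of the joint parameter.
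\end{theorem}

\section{Proofs}

A \emph{configuration} is a $K$-tuple of points in a real affine space. Its \emph{moments} are the sums $\sum_kg(\theta_k)$ over polynomials $g$ of degree at most $m$. The vector $S(\bt)$ lists them for a fixed basis of such polynomials. To \emph{test against} $g$ is to equate this sum for two configurations or, for an infinitesimal motion, to set its derivative to zero. We allow $g$ to have complex coefficients.

We begin with four lemmas. The first removes the prior.

\begin{lemma}\label{lem:moments}
Under \textup{(A2)}, $p_\bt$ and $S(\bt)$ are polynomial functions of each other on $H^K$. Hence $\bt'$ is equivalent to $\bt$ if and only if $S(\bt')=S(\bt)$, and $p_{\bt'}-p_\bt\simeq S(\bt')-S(\bt)$ as functions of $\bt'$.
\end{lemma}
\begin{proof}
For $\xi\in\R^V$ put $t_k=\langle\xi,\theta_k\rangle$. For $j\leq m$,
\[
\sum_{\ell\in[V]^m}p_\bt(\ell)\,\xi(\ell_1)\cdots\xi(\ell_j)=M_j(t).
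\]
Each $M_j$ is a polynomial in $s_1,\dots,s_j$. Conversely, (A2) lets us solve the triangular system \eqref{eq:kappa} for $s_j$ with $j\leq\min(m,K)$. Any $s_j$ with $j>K$ is a polynomial in $s_1,\dots,s_K$. Comparing coefficients of $\xi$, and using the symmetry of $p_\bt$, gives the first claim. The others follow because $P(a')-P(a)$ lies in the ideal generated by $a'-a$ for every polynomial map $P$.
\end{proof}

The second lemma turns polynomial equations into linear equations on a torus.

\begin{lemma}\label{lem:circles}
Let $f$ and $Z$ be as in Theorem~\ref{thm:univ}. There are a point $\omega^0\in\mathbb T^I$, with $I\geq2$, and a matrix $A\in\C^{J\times I}$ with the following properties. The numbers $I$ and $J$, and the number of nonzero entries of $A$, are $O(\sz(f))$. Put
\[
\Lambda(\omega)=\Re\big(A(\omega-\omega^0)\big),\qquad \Omega=\{\omega\in\mathbb T^I:|\arg\omega_i|\leq\pi/3\text{ for all }i\}.
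\]
An open subset of the interior of $\Omega$ has an analytic chart $(x,y)$, centered at $\omega^0$, whose range contains $Z\times\{0\}$. The zeros of $\Lambda$ in $\Omega$ are exactly the points of $Z\times\{0\}$, and $\Lambda\simeq(f(x),y)$ at each of them.
\end{lemma}
\begin{proof}
We introduce unknowns in $\mathbb T$, their base values (the entries of $\omega^0$), and equations. An \emph{expression} is a real affine function of the real and imaginary parts of the unknowns. Start with $\omega_1,\dots,\omega_d$, each of base value $1$, and put $x_a=\Im\omega_a$.

Let $P$ be an expression of base value $1$. An \emph{inverter} with input $P$ consists of two new unknowns $\zeta,\zeta'$, of base values $1$ and $e^{\ii\pi/4}$, and the equations
\begin{equation}
\Re\zeta-\sqrt2\Re\zeta'=0,\qquad \sqrt2\Im\zeta'+\Im\zeta-P=0.
\label{eq:inverter}
\end{equation}
Its output is $P^*=\sqrt2\Im\zeta'-\Im\zeta$, again of base value $1$. Eq.~\eqref{eq:inverter} implies
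\[
PP^*=2(\Im\zeta')^2-(\Im\zeta)^2=1.
\]
So $P$ determines both imaginary parts. Inside $\Omega$ the real parts are positive, and $P$ determines $\zeta$ and $\zeta'$. At the base point, the Jacobian of \eqref{eq:inverter} with respect to $(\arg\zeta,\arg\zeta')$ is the invertible matrix with rows $(0,1)$ and $(1,1)$.

If $P$ has base value $0$, three inverters give the expression
\[
1-\big(\tfrac12(1-P)^*+\tfrac12(1+P)^*\big)^*,
\]
which equals $P^2$ whenever their equations hold. Six inverters give a product, since $4PQ=(P+Q)^2-(P-Q)^2$. In this way we form each monomial of $f$, using $O(\sz(f))$ inverters in all. Each of their equations involves boundedly many unknowns. Add one inverter with constant input $1$, so that $I\geq2$. Let $y$ list the left sides of all equations \eqref{eq:inverter}, and let $\widetilde f$ be obtained from $f$ by replacing each monomial by its expression. Then $\Lambda=(\widetilde f,y)$ vanishes at $\omega^0$ and has the required form.

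The Jacobian of $(x,y)$ at $\omega^0$ is block triangular and invertible. So $(x,y)$ is a chart from a neighborhood of $\omega^0$ in the interior of $\Omega$ onto a box. This chart does not depend on the coefficients of $f$. Replacing $f$ by $f(\cdot/\epsilon)$ for small $\epsilon$, and rescaling $x$ at the end, we may therefore assume that the box contains $Z\times\{0\}$.

On $\Omega\cap\{y=0\}$ we have $\widetilde f=f(x)$, and $x$ determines $\omega$. This identifies the zeros of $\Lambda$. Finally, $\widetilde f-f(x)$ vanishes on $\{y=0\}$, so it lies in the ideal generated by $y$.
\end{proof}

The third lemma realizes any real linear system as the set of relations among $m$th powers. Let $E$ be a real vector space. We call vectors $v_b\in E\otimes\C$ \emph{transverse} if $v_b,\bar v_b,v_{b'},\bar v_{b'}$ are linearly independent whenever $b\neq b'$.

\begin{lemma}\label{lem:powers}
Let $A\in\C^{J\times I}$. Put $J_i=\{j:A_{ji}\neq0\}$ and $L_i=m+2+(m-1)|J_i|$. There are a real space $E$ of dimension $4I+J$ and transverse vectors $v_{il}$, for $i\in[I]$ and $l\in[L_i]$, such that complex numbers $\xi_{il}$ satisfy
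\begin{equation}
\Re\sum_{i,l}\xi_{il}\,v_{il}^{\otimes m}=0
\label{eq:relation}
\end{equation}
if and only if $\xi_{il}=\xi_i$ does not depend on $l$ and $\Re\sum_iA_{ji}\xi_i=0$ for all $j$.
\end{lemma}
\begin{proof}
Let $\Pi_i(t)=\prod_{j\in J_i}(t+j)$ and $\mathcal F_i=\{P/\Pi_i^{m-1}:\deg P\leq L_i-2\}$. By partial fractions, $\mathcal F_i$ is spanned by
\begin{equation}
t^k\quad(0\leq k\leq m),\qquad (t+j)^{-k}\quad(j\in J_i,\ 1\leq k\leq m-1).
\label{eq:basis}
\end{equation}
The values at $1,\dots,L_i$ of polynomials of degree at most $L_i-2$ satisfy a single linear relation, the finite difference of order $L_i-1$. Hence the only relation among the values of functions in $\mathcal F_i$ is, up to scale,
\[
\sum_l\lambda_{il}\,\varphi(l)=0,\qquad \lambda_{il}=(-1)^l\binom{L_i-1}{l-1}\Pi_i(l)^{m-1}\neq0.
\]
For $j\in J_i$, the number $\tau_{ij}=\sum_l\lambda_{il}(l+j)^{-m}$ is nonzero. Indeed, $\mathcal F_i$ and $(t+j)^{-m}$ together span the functions $P/((t+j)\Pi_i^{m-1})$ with $\deg P\leq L_i-1$, and these take arbitrary values at $1,\dots,L_i$.

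Let $E\otimes\C$ have the basis $\mathsf a_i,\bar{\mathsf a}_i,\mathsf b_i,\bar{\mathsf b}_i,\mathsf e_j$, with $\mathsf e_j$ real. Choose complex numbers with $\gamma_{il}^m=\lambda_{il}$ and $\beta_{ij}^m=A_{ji}/\tau_{ij}$, and set
\[
v_{il}=\gamma_{il}\Big(\mathsf a_i+l\,\mathsf b_i+\sum_{j\in J_i}\frac{\beta_{ij}}{l+j}\,\mathsf e_j\Big).
\]
The $\mathsf a$ and $\mathsf b$ coordinates show that these vectors are transverse.

Regard symmetric tensors as polynomials in the basis vectors. A monomial containing $\mathsf a_i$ or $\mathsf b_i$ occurs in no $\bar v_{i'l}^m$, and in no $v_{i'l}^m$ with $i'\neq i$. If it occurs in $v_{il}^m$, its coefficient in \eqref{eq:relation} is a nonzero multiple of
\[
\sum_l\xi_{il}\lambda_{il}\,\varphi(l),\qquad \varphi(t)=t^k\prod_{j\in J_i}(t+j)^{-k_j},
\]
with $k\leq m$ and all $k_j\leq m-1$. These functions $\varphi$ lie in $\mathcal F_i$ and include all of \eqref{eq:basis}. So these coefficients all vanish if and only if $\xi_{il}$ does not depend on $l$.

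In $\sum_lv_{il}^m$, every monomial other than the pure powers $\mathsf e_j^m$ corresponds to a function in $\mathcal F_i$, and so has coefficient zero. Thus $\sum_lv_{il}^m=\sum_jA_{ji}\mathsf e_j^m$, which finishes the proof.
\end{proof}

The fourth lemma is the rigidity of the polygons. Let $v_1,\dots,v_B$ be transverse, with $B\geq2$. The real planes $E_b=\{wv_b+\bar w\bar v_b:w\in\C\}$ meet pairwise only in $0$. Let $w_b:E\to\C$ be a real-linear extension of the coordinate $w$ on $E_b$. We work in the affine space
\[
\mathbb A=\Big\{(z,u)\in\R^B\times E:\ \sum_bz_b=1\Big\},
\]
with $K=mB$. For $\omega\in\mathbb T^B$, consider the $K$ points
\begin{equation}
(e_b,\ wv_b+\bar w\bar v_b),\qquad b\in[B],\quad w^m=\omega_b.
\label{eq:polygon}
\end{equation}
Let $\mathcal T\subset\mathbb A^K$ consist of all orderings of these points, for all $\omega$. It is a compact analytic manifold of dimension $B$. The points with $z=e_b$ form \emph{block} $b$. A moment is \emph{lower} if its polynomial has degree at most $m-1$ in $u$. The lower moments and the \emph{top moment} $\sum_ku_k^{\otimes m}$ span all moments.

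\begin{lemma}\label{lem:polygons}
Let $m\geq3$.
\begin{enumerate}
\item On $\mathcal T$ the lower moments are constant, and the top moment is a constant plus $2m\Re\sum_b\omega_bv_b^{\otimes m}$.
\item Let $\mathcal S\subset\mathbb A^K$ be the set of configurations with these lower moments. A member of $\mathcal S$ whose $z$ coordinates are all nonnegative lies in $\mathcal T$. If $m\geq4$, then $\mathcal S=\mathcal T$.
\item In any local chart $(\phi,y)$ of $\mathbb A^K$ in which $\mathcal T=\{y=0\}$, the lower moments minus their values on $\mathcal T$ are $\simeq y$ at each point of $\mathcal T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|j|\leq m$, the sum of $w^j$ over the roots of $w^m=\omega_b$ is $m$ if $j=0$, is $m\omega_b^{\pm1}$ if $j=\pm m$, and is $0$ otherwise. Since $\bar w=w^{-1}$ on these roots, part 1 follows by expanding powers of $wv_b+\bar w\bar v_b$.

For part 2, test against $z_bz_{b'}$ for $b\neq b'$, or against its square if $m\geq4$. The sum is zero and its terms are nonnegative, so every point has $z=e_b$ for some $b$. Testing against $z_b$ shows that each block has $m$ points. Let $\psi$ be any real linear form vanishing on $E_b$. Testing against $z_b\psi(u)^2$ shows that block $b$ lies in $E_b$. Testing against $z_bw_b^j$ for $1\leq j<m$ shows, by Newton's identities, that its coordinates are the roots of $w^m=\omega_b$ for some $\omega_b\in\C$. Testing against $z_b|w_b|^2$ gives $|\omega_b|=1$.

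For part 3, consider an infinitesimal motion $(\dot z_k,\dot u_k)$ at a point of $\mathcal T$ that preserves the lower moments. We show that it is tangent to $\mathcal T$. Write $w^{[j]}=w^j$ for $j\geq0$ and $w^{[j]}=\bar w^{|j|}$ for $j<0$. The integers $|j|\leq m-2$ cover all residues modulo $m$. So the functions $w^{[j]}$ with $|j|\leq m-2$ span all functions on a block.

Let $b\neq b'$, and choose an extension $w$ of the coordinate on $E_{b'}$ that vanishes on $E_b$. Test against $z_bz_{b'}^2$, and against $z_bz_{b'}w^{[j]}$ for $1\leq|j|\leq m-2$. Only block $b'$ contributes, and we obtain
\[
\sum_{k\in\text{block }b'}\dot z_{k,b}\,w(u_k)^{[j]}=0,\qquad |j|\leq m-2.
\]
Thus $\dot z_{k,b}=0$ outside block $b$. Since $\sum_b\dot z_{k,b}=0$, all $\dot z_k$ vanish. Next, testing against $z_b\psi(u)w_b^{[j]}$ for $|j|\leq m-2$ shows that $\dot u_k\in E_b$ on block $b$.

On block $b$, write $w_k=w_b(u_k)$ and $\dot w_k=a_kw_k$. Testing against $z_bw_b^j$ gives $\sum_ka_kw_k^j=0$ for $1\leq j<m$, so $a_k$ is constant on the block. Testing against $z_b|w_b|^2$ shows that this constant is imaginary. The motion therefore rotates each polygon, as claimed.

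The lower moments minus their constant values vanish on $\{y=0\}$, so they equal $M(\phi,y)y$ for an analytic matrix $M$. We have shown that $M(\phi,0)$ is injective. It has an analytic left inverse nearby, which proves part 3.
\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}\label{sec:univ}

Take $A$ and $\omega^0$ from Lemma~\ref{lem:circles}, and the vectors $v_b$, indexed by $b=(i,l)$, from Lemma~\ref{lem:powers}. Then $B=\sum_iL_i=O(m\,\sz(f))$ and $K=mB$. The true configuration is \eqref{eq:polygon} with $\omega_{il}=\omega_i^0$.

\medskip\noindent\emph{Choice of the vocabulary.}
There is $\eta>0$ such that every member of $\mathcal S$ whose $z$ coordinates are at least $-\eta$ lies in $\mathcal T$. For $m\geq4$ take $\eta=1$. For $m=3$, the set $\mathcal S$ is compact because second moments are fixed on it, and $\mathcal T$ is open in $\mathcal S$ by Lemma~\ref{lem:polygons}(3). So $\mathcal S\setminus\mathcal T$ is compact. The smallest $z$ coordinate is negative on this set by Lemma~\ref{lem:polygons}(2), and hence is bounded away from zero.

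Let $g_1,\dots,g_F$ be the following affine functions on $\mathbb A$: the functions $z_b+\eta$, the functions $R_0+u_a$ for real coordinates $u_a$ on $E$, and
\[
\chi_b=\cos\frac{2\pi}{3m}-\Re\big(e^{-\ii\pi/m}w_b(u)\big)+R_0(1-z_b).
\]
Choose $R_0$ so large that, at all points \eqref{eq:polygon}, each $R_0+u_a$ is positive and $\chi_b$ is positive outside block $b$. On block $b$, the function $\chi_b$ is negative exactly when $\arg w\in(\frac{\pi}{3m},\frac{5\pi}{3m})$. Hence $\chi_b\geq0$ on the whole block if and only if $|\arg\omega_b|\leq\pi/3$, and the same holds with both inequalities strict.

Let $R$ exceed the values of all $g_a$ at all points \eqref{eq:polygon}. Put $V=2F=O(m\,\sz(f))$ and
\[
\iota=\frac1{FR}\,(g_1,\ R-g_1,\ \dots,\ g_F,\ R-g_F):\ \mathbb A\to H.
\]
This map is affine and injective. It sends polygon configurations with all $|\arg\omega_b|<\pi/3$ to distinct, strictly positive topics. Let $\bt$ be the image of the true configuration. Extend $\iota$ to an affine isomorphism $\mathbb A\times E'\to H$, where $E'$ is a vector space, and use it to identify the two spaces. Lemma~\ref{lem:polygons} also applies with $E\oplus E'$ in place of $E$.

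\medskip\noindent\emph{Equivalent parameters.}
Let $\bt'\in\Theta$ be equivalent to $\bt$. By Lemma~\ref{lem:moments}, the two have the same moments. Testing against squares of the $E'$ coordinates shows that the topics of $\bt'$ lie in $\mathbb A$. Their entries are nonnegative, so $g_a\geq0$ at each topic. By the choice of $\eta$, $\bt'$ is a polygon configuration, and $\chi_b\geq0$ gives $|\arg\omega_b|\leq\pi/3$.

By Lemmas~\ref{lem:polygons}(1) and~\ref{lem:powers}, equality of top moments says exactly that $\omega_{il}=\omega_i$ does not depend on $l$ and that $\Lambda(\omega)=0$. By Lemma~\ref{lem:circles}, these $\omega$ correspond bijectively to the points of $Z$, and they lie in the interior of $\Omega$. Conversely, each of them gives a parameter in $\Theta$ with the moments of $\bt$. The unordered configuration determines $\omega$, and hence $x$.

\medskip\noindent\emph{The chart.}
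For $\phi\in(-\pi/3,\pi/3)^B$, label the vertices of block $b$ by $w=e^{\ii(\phi_b+2\pi k)/m}$, $0\leq k<m$. The values of $\Im w_b$ at the vertices with $k=0$ are $B$ independent affine functions on $H^K$. On this piece of $\mathcal T$ they equal $\sin(\phi_b/m)$, so the piece is an analytic graph over them. Subtracting the graph from the remaining affine coordinates gives a chart $(\phi,y'')$ on a neighborhood of the piece, in which $\mathcal T=\{y''=0\}$.

Now replace $\phi$ by the differences $y'=(\phi_{il}-\phi_{i1})_{l>1}$, together with the coordinates $(x,y)$ that Lemma~\ref{lem:circles} assigns to $(e^{\ii\phi_{i1}})_i$. Two linear maps with the same kernel are linear functions of each other. So Lemmas~\ref{lem:moments}, \ref{lem:polygons}, \ref{lem:powers} and~\ref{lem:circles}, in this order, give
\begin{align*}
p_{\bt'}-p_\bt&\simeq\Big(y'',\ \Re\sum_{i,l}(\omega_{il}-\omega_i^0)\,v_{il}^{\otimes m}\Big)\\
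&\simeq\big(y'',\ (\omega_{il}-\omega_{i1})_{i,l},\ \Lambda((\omega_{i1})_i)\big)\ \simeq\ (y'',y',y,f(x))
\end{align*}
at every point of $Z\times\{0\}$. Rename $(y,y',y'')$ as $y$, and let $\Psi$ be the inverse of the chart, restricted to parameters with distinct, strictly positive topics. \qed

\subsection{Proof of Theorem \ref{thm:spectrum}}\label{sec:spectrum}

\noindent\emph{No other values occur.}
For small $\xi$ we have $\dW(\bt+\xi,\bt)=\|\xi\|_1$. Write
\[
F(\xi)=p_{\bt+\xi}-p_\bt=L\xi+Q(\xi)+O(\|\xi\|^3),
\]
with $L$ linear and $Q$ quadratic. If $L$ is injective, then $\q=1$. Otherwise $F=O(r^2)$ along a ray in $\ker L$, and $\q\geq2$.

Suppose $\q>2$. There are $\xi_r$ with $\|\xi_r\|_1=r$ and $F(\xi_r)=o(r^2)$. Then $L\xi_r=O(r^2)$, so $\xi_r=rv_r+r^2w_r$ with $v_r\in\ker L$ and $w_r$ bounded. Passing to a subsequence gives $v\neq0$ and $w$ with $Lv=0$ and $Lw+Q(v)=0$. Therefore $F(rv+r^2w)=O(r^3)$, and $\q\geq3$.

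\medskip\noindent\emph{Every value occurs.}
For each $\q\in\mathcal Q$ we give a polynomial map $f$ with zero set $\{0\}$, and a unit vector $e$, with three properties.
\begin{enumerate}
\item[(P1)] $\|f(x)\|\geq c\|x\|^{\q}$ near $0$, for some $c>0$.
\item[(P2)] As $\delta\downarrow0$, there are points $x(\delta)$ with $\|x(\delta)\|\asymp\delta^{1/\q}$ and $f(x(\delta))=\delta e+o(\delta)$.
\item[(P3)] Along any sequence with $x\to0$, $\delta\downarrow0$ and $f(x)=\delta e+o(\delta)$, we have $\liminf\|x\|/\delta^{1/\q}>0$.
\end{enumerate}
By (P1) and (P2), the parameter given by Theorem~\ref{thm:univ} has order $\q$. Property (P3) is used in Sec.~\ref{sec:mle}.

For $\q\in\{1,2\}$ take $f(x)=x^{\q}$. Otherwise write $\q=2+a/b$ with integers $a\geq b\geq1$. In the variables $x_0,\dots,x_a$, let $f$ have the components
\begin{gather}
x_j^2-x_{j-1}x_{j+1}\quad(1\leq j<a),\qquad x_a^2,\label{eq:f1}\\
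x_0x_{j+1}-x_1x_j\quad(1\leq j<a),\qquad x_0x_b-x_0^3,\qquad x_0x_a.\label{eq:f2}
\end{gather}
Let $e$ be the coordinate vector of the last component. The forms \eqref{eq:f1} vanish together only when $x_1=\dots=x_a=0$, so the zero set of $f$ is $\{0\}$. On the arc $x_j=t^{b+j}$, all components vanish except $x_a^2=t^{2a+2b}$ and $x_0x_a=t^{a+2b}$. Since $\|x\|\asymp t^b$ there, (P2) follows with $\delta=t^{a+2b}$.

To prove (P1), it suffices to consider sequences $x\to0$ with $\|f(x)\|=o(\|x\|^2)$. By homogeneity of \eqref{eq:f1}, such a sequence has $|x_0|\asymp\|x\|$ and $t_j:=x_j/x_0\to0$ for $j\geq1$. Put $\epsilon=\|f(x)\|/x_0^2$, which tends to zero. Dividing \eqref{eq:f2} by $x_0^2$ gives
\begin{equation}
t_j=t_1^j+O(\epsilon)\quad(j\leq a),\qquad x_0=t_b+O(\epsilon),\qquad t_a=O(\epsilon).
\label{eq:ratios}
\end{equation}
Thus $t_1=O(\epsilon^{1/a})$ and $x_0=O(\epsilon^{b/a})$, which is (P1).

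In the setting of (P3), $x_0x_a\sim\delta$ and $x_a^2=o(\delta)$. Hence $\epsilon:=\delta/x_0^2\to0$, and again $t_j\to0$. The first two errors in \eqref{eq:ratios} are now $o(\epsilon)$, while $t_a\sim\epsilon$. So $|t_1|\sim\epsilon^{1/a}$ and $|x_0|\sim\epsilon^{b/a}$. This says that $|x_0|^{\q}\sim\delta$. \qed

\subsection{Proof of Theorem \ref{thm:worst}}

\noindent\emph{Proof of part 1.}
If $m\geq K$, Newton's identities express $Q(s)=\prod_k(s-\langle\xi,\theta_k\rangle)$ polynomially in terms of $S(\bt)$, $s$ and $\xi$. Unique factorization in the variables $(s,\xi)$ gives identifiability.

Let $\bt'$ be near $\bt$, and put $\delta=\dTV(p_{\bt'},p_\bt)$. Fix $\xi$ taking different values on different topics of $\bt$. Let $t_k$ and $t_k'$ be its values on $\theta_k$ and $\theta_k'$. The polynomials $Q$ for $\bt$ and $\bt'$ differ by $O(\delta)$. Integrate $(s-t)^j$ against their logarithmic derivatives along a fixed small circle around a root $t$ of the first. This gives
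\[
\sum_{k:\,t_k=t}(t_k'-t)^j=O(\delta),\qquad j=1,2.
\]
Such vectors $\xi$ span $\R^V$. Hence $\q\leq2$, and $\q=1$ if the topics are distinct. If two topics coincide, moving them by $rv$ and $-rv$ changes the moments by $O(r^2)$, so $\q=2$.

\medskip\noindent\emph{Proof of part 2.}
We construct a configuration in $\R^{d+1}$ that is determined by its moments. Any affine isomorphism onto $H$ that carries its points into the open simplex then gives the parameter.

Let $a_{m,j}$ be the number of surjections $[m]\to[j]$, so that $c^m=\sum_ja_{m,j}\binom cj$. The polynomials $W_m(s)=\sum_ja_{m,j}s^j$ satisfy $W_1=s$ and $W_m=s\,((1+s)W_{m-1})'$. By Rolle's theorem, $W_m(s)=m!\,s\prod_{k=1}^{m-1}(s+t_k)$ with distinct $t_k\in(0,1)$. Let $G(c,c')$ be the coefficient of $s^m$ in
\begin{equation}
(1-s)^c\,(1+s)^{-c'}\prod_{k=1}^{m-1}(1-t_ks).
\label{eq:series}
\end{equation}
The coefficient of $s^{m-j}$ in the last product is $(-1)^{m-j}a_{m,j}/m!$. Therefore
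\begin{equation}
G(c,0)=\frac{(-c)^m}{m!},\qquad \partial_{c'}G(0,0)=\frac{(-1)^m}{m!}\sum_{j=1}^m\frac{a_{m,j}}j\neq0.
\label{eq:G}
\end{equation}

Use coordinates $x_0,\dots,x_d$. Let $D_i=\R e_i$ for $0\leq i\leq d$, and let $N_i$ be the line through $-e_{i-1}$ and $e_i$ for $1\leq i\leq d$. The points where these lines meet are called \emph{nodes}. They are $0$ and the points $-e_{i-1},e_i$ for $1\leq i\leq d$. The configuration $\bt$ consists of
\begin{itemize}
\item $m$ distinct positive multiples of $e_0$;
\item the $m-1$ points $t_ke_i$ on each $D_i$ with $i\geq1$;
\item $m$ distinct points on each $N_i$, close to the midpoint $(e_i-e_{i-1})/2$.
\end{itemize}
The union of the lines is the zero set of the polynomials $x_ix_j$ for $|i-j|\geq2$ and $x_{i-1}x_i(x_i-x_{i-1}-1)$. Since $m\geq6$, testing against their squares confines every configuration $\bt'$ with the moments of $\bt$ to these lines.

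\emph{Step 1: equal counts.} Suppose that the points of $\bt'$ can be assigned to lines containing them so that each line receives as many as in $\bt$. For a line $D$, let $\sigma_D$ be the difference of the counting measures of $\bt'$ and $\bt$ on $D$. We regard it as a functional on polynomials of degree at most $m$. Each $\sigma_D$ has mass zero, and $\sum_D\sigma_D=0$.

The polynomial $x_{i-1}x_i$ vanishes on all lines except $N_i$. The polynomial
\[
x_i(x_i-x_{i-1}-1)(x_{i+1}-x_i-1),
\]
with the second factor omitted if $i=0$ and the third if $i=d$, vanishes on all lines except $D_i$. In each case the degree is the number of nodes on the remaining line, and the zeros on that line are its nodes. Testing against multiples of these polynomials shows that each $\sigma_D$ is a combination of evaluations at its nodes. Evaluations at all the nodes are linearly independent, already on quadratics. So their coefficients cancel at each node, and
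\begin{equation}
\sigma_{N_i}=c_i(\delta_{-e_{i-1}}-\delta_{e_i}),\qquad
\sigma_{D_i}=c_i(\delta_{e_i}-\delta_0)-c_{i+1}(\delta_{-e_i}-\delta_0)
\label{eq:flow}
\end{equation}
for real numbers $c_1,\dots,c_d$, with $c_0=c_{d+1}=0$.

Let $t_k'e_i$ be the points of $\bt'$ on $D_i$, where $i\geq1$. By \eqref{eq:flow}, their $j$th power sum is $\sum_kt_k^j+c_i-(-1)^jc_{i+1}$ for $1\leq j\leq m$. Taking logarithms shows that $\prod_k(1-t_k's)$ agrees modulo $s^{m+1}$ with \eqref{eq:series} at $(c_i,c_{i+1})$. This product has degree at most $m-1$, so $G(c_i,c_{i+1})=0$. By \eqref{eq:G} we get $c_d=0$, then $c_{d-1}=0$, and so on. Thus all $\sigma_D$ vanish. Each line carries at most $m$ points, so $\bt'$ is a relabeling of $\bt$.

\emph{Step 2: the counts are equal.} Let $\bt^0$ be the limiting configuration with all $m$ points of each $N_i$ at its midpoint. Consider any configuration with the moments of $\bt^0$. It lies on the lines. Testing against $x_{i-1}^2x_i^2(x_i-\frac12)^2$ and $x_{i-1}x_i$ shows that it has $m$ points at each midpoint and all other points on the axes. On each axis, its nonzero points have the same first $m$ power sums as those of $\bt^0$. A multiset of at most $m$ nonzero numbers is determined by these sums. So no axis has fewer nonzero points than in $\bt^0$. The totals agree, so no axis has more, and the configuration is a relabeling of $\bt^0$.

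Configurations with bounded second moments form a compact set. Hence, if $\bt$ is close enough to $\bt^0$, every configuration with the moments of $\bt$ is close to a relabeling of $\bt^0$. No point of $\bt^0$ is a node, so Step 1 applies. Thus $\bt$ is identifiable.

\emph{Step 3: the order.} By \eqref{eq:G}, the equation $G(c,c')=0$ has a local solution $c'=\varphi(c)=O(|c|^m)$. For small $r>0$, put $c_1=r$, $c_{i+1}=\varphi(c_i)$ for $1\leq i<d$, and $c_0=c_{d+1}=0$. The functionals \eqref{eq:flow} sum to zero.

On a line carrying $k$ distinct points, the first $k$ power sums are local coordinates. Move the points on each line so that these sums change as \eqref{eq:flow} prescribes. Only the $m$th power sums on $D_1,\dots,D_d$ are not controlled in this way. By the logarithmic comparison in Step 1, the one on $D_i$ misses its prescribed value by $mG(c_i,c_{i+1})$. This is zero for $i<d$, and is $O(|c_d|^m)=O(r^{m^d})$ for $i=d$. The points have moved a distance of order $r$, since the first power sum on $D_0$ has changed by $r$. Hence $\q\geq m^d$.

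\medskip\noindent\emph{Proof of part 3.}
For $m\geq6$, the lower bound follows from part 2. For $3\leq m\leq5$, apply Theorem~\ref{thm:univ} to the classical system
\[
f=(x_2-x_1^2,\ \dots,\ x_d-x_{d-1}^2,\ x_d^2);
\]
see \citet[Example~1]{kollar}. It has zero set $\{0\}$ and size $O(d)$, and $\|f\|=r^{2^d}$ on the arc $x_j=r^{2^{j-1}}$. This gives $\q\geq2^d$ with $O(d)$ topics.

The upper bound uses a theorem of \citet{gwoz}. It states that a real polynomial $P$ of degree $D$ in $N$ variables, with a strict local minimum $P(0)=0$, satisfies $P(x)\geq c\|x\|^{(D-1)^N+1}$ near $0$. Given $\bt'$ near $\bt$, let $\bt''$ be obtained by projecting its points orthogonally onto the affine hull of the topics of $\bt$. Put $\delta=\|S(\bt')-S(\bt)\|$. The moments of $\bt''$ and the number $\|\bt'-\bt''\|_2^2$ are moments of $\bt'$. So
\[
\|\bt'-\bt''\|_2^2=O(\delta),\qquad \|S(\bt'')-S(\bt)\|=O(\delta).
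\]
Apply the theorem to $\|S(\bt'')-S(\bt)\|_2^2$, with $D\leq2m$ and $N\leq K(K-1)$. It gives
\[
\q\leq\max\big\{2,\ \tfrac12\big((2m-1)^{K(K-1)}+1\big)\big\}\leq(2m)^{K^2}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:mle}}\label{sec:mle}

Let $\hat p_n$ be the empirical distribution of the documents. Near $\bt$, all probabilities $p_{\bt'}(\ell)$ are bounded away from zero. Pinsker's inequality, the definition of the MLE and the bound $\kl\leq\chi^2$ give, for all $\bt'$ near $\bt$,
\begin{equation}
\tfrac12\|\hat p_n-p_{\hat\bt_n}\|_1^2\leq\kl(\hat p_n\|p_{\hat\bt_n})\leq\kl(\hat p_n\|p_{\bt'})\leq C\|\hat p_n-p_{\bt'}\|_1^2.
\label{eq:basic}
\end{equation}

\noindent\emph{Proof of upper bound.}
Taking $\bt'=\bt$ gives $\dTV(p_{\hat\bt_n},p_\bt)=O_{\mathbb P}(n^{-1/2})$. By the definition of $\q$, identifiability and compactness, $\dW(\bt',\bt)^{\q}\leq C\dTV(p_{\bt'},p_\bt)$ on all of $\Theta$. Part 1 follows.

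\medskip\noindent\emph{Proof of lower bound.}
Let $\bt'$ attain $\mu_\bt(\epsilon r_n)$, where $0<\epsilon\leq1$. Then $n\,\kl(p_{\bt'}\|p_\bt)\leq C\epsilon^{2\q}$. For a small fixed $\epsilon$, the laws of the two samples are within total variation distance $1/2$. Le Cam's two-point inequality gives part 2.

\medskip\noindent\emph{Proof of exactness.}
Use the map $f$ of Sec.~\ref{sec:spectrum}. Put $\delta_n=n^{-1/2}$ and $\bt_n=\Psi(x(\delta_n),0)$. By (P2), the vectors $(p_{\bt_n}-p_\bt)/\delta_n$ are bounded. Under $p_\bt$, the vector $(\hat p_n-p_\bt)/\delta_n$ converges in law to a Gaussian whose support is the whole hyperplane of vectors with sum zero. Hence, for each fixed integer $k\geq1$, the events
\[
\mathcal E_{n,k}=\{\|\hat p_n-p_{\bt_n}\|_1\leq\delta_n/k\}
\]
satisfy $\liminf_n\mathbb P_\bt(\mathcal E_{n,k})>0$.

It remains to find $k$ such that, for all $n\geq k$, the event $\mathcal E_{n,k}$ implies $\dW(\hat\bt_n,\bt)\geq r_n/k$. Suppose there is none. Apply \eqref{eq:basic} with $\bt'=\bt_n$. Along a sequence $n\to\infty$ we obtain values of the MLE which, after relabeling, are $\Psi(x_n,y_n)$ with
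\[
\|(x_n,y_n)\|=o(r_n),\qquad p_{\Psi(x_n,y_n)}-p_{\bt_n}=o(\delta_n).
\]
By Theorem~\ref{thm:univ}, $f(x)=M(x,y)(p_{\Psi(x,y)}-p_\bt)$ near the origin, with $M$ continuous. Therefore
\[
f(x_n)=f(x(\delta_n))+o(\delta_n)=\delta_ne+o(\delta_n).
\]
Since $r_n=\delta_n^{1/\q}$, this contradicts (P3). \qed

\subsection{Proof of Theorem \ref{thm:unknown}}

We use the topics constructed in Sec.~\ref{sec:univ}. It suffices to extend parts 2 and 3 of Lemma~\ref{lem:polygons} to the joint parameter. The argument of Sec.~\ref{sec:univ} then applies, with the deviation of the prior's parameter from its true value appended to $y''$. The arguments of Sec.~\ref{sec:mle} apply as well. In the last of them, joint identifiability and compactness ensure that the estimated prior converges, and $\|x_n\|=o(r_n)$ because $x$ depends only on the topics.

\medskip\noindent\emph{Unknown weights.}
For a finite mixture, the law of a document and the weighted moments $\sum_k\pi_kg(\theta_k)$ are linear functions of each other. Suppose the weighted lower moments equal those of the polygons with weights $1/K$. As before, every point has $z=e_b$ and $u\in E_b$ for some $b$, and each block has total weight $1/B$. Since $m\geq5$, we can test against $z_b(|w_b|^2-1)^2$. So the coordinates $w_k$ of a block lie on $\mathbb T$.

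Testing against $z_bw_b^{[j]}$ for $|j|<m$ shows that the matrix $(\sqrt{B\pi_k}\,w_k^j)$, with $k$ in the block and $0\leq j<m$, has orthonormal columns. Each block therefore has at least $m$ points, and hence exactly $m$. The matrix is then unitary. Its row norms give $\pi_k=1/K$. Orthogonality of its rows shows that $w_k/w_{k'}$ is an $m$th root of unity other than $1$ for $k\neq k'$. This extends part 2.

Now consider an infinitesimal motion with weight velocities $\dot\pi_k$. The polynomials used to prove $\dot z_k=0$ and $\dot u_k\in E_b$ vanish at every point of the configuration, so those conclusions are unchanged. Test against $z_b(|w_b|^2-1)w_b^{[j]}$ for $|j|\leq m-3$. These exponents cover all residues modulo $m$, because $m\geq5$. So $\dot w_k=\ii a_kw_k$ with $a_k$ real. Testing against $z_bw_b^{[j]}$ now gives
\[
\sum_{k\in\text{block }b}\big(\dot\pi_k+\ii ja_k/K\big)\,w_k^j=0,\qquad |j|<m.
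\]
For $1\leq j<m$, compare the equations for $j$ and $j-m$, using $w_k^m=\omega_b$. They give $\sum_k\dot\pi_kw_k^j=\sum_ka_kw_k^j=0$. Together with the case $j=0$, this shows that $\dot\pi=0$ and that $a_k$ is constant on each block. This extends part 3.

\medskip\noindent\emph{Unknown Dirichlet parameter.}
Write a candidate parameter as $a'\pi$ with $\pi\in\Delta^{K-1}$, and let $a$ be the true total concentration. We use the classical identity \citep{cr}
\begin{equation}
\sum_{j\geq0}\frac{(a')_j}{j!}\,\E\langle h,t\rangle^j\,s^j=\exp\Big(a'\sum_{j\geq1}\frac{s^j}j\sum_k\pi_kt_k^j\Big),\qquad h\sim\mathrm{Dir}(a'\pi).
\label{eq:dirichlet}
\end{equation}
As in Lemma~\ref{lem:moments}, it makes the document law and the weighted moments polynomial functions of each other, with coefficients analytic in $a'>0$. Let $\mathcal H(a')$ be the moment vector that this correspondence assigns to the true document law. The difference of document laws is then $\simeq$ the difference between the candidate's weighted moments and $\mathcal H(a')$. We show that the lower components of this difference force $a'=a$, and that their derivatives force $\dot a'=0$. The case of unknown weights then finishes the proof.

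Consider the linear functions $\langle\xi,z\rangle$ with $\xi\in U=\{\xi\in\R^B:\sum_b\xi_b=0\}$. Their true weighted moments are $m_j(\xi)=B^{-1}\sum_b\xi_b^j$, so $m_1=0$. Put $\varrho_j=(a')_j/(a)_j$. Multiply the coefficient of $s^j$ in the true series \eqref{eq:dirichlet} by $\varrho_j$ and take the logarithm. This shows that the fourth moment in $\mathcal H(a')$ is
\begin{equation}
\frac a{a'}\,\varrho_4\,m_4(\xi)+\frac{a^2}{2a'}\,(\varrho_4-\varrho_2^2)\,m_2(\xi)^2.
\label{eq:fourth}
\end{equation}
The function $(a)_4/(a)_2^2=(1+\frac2a)(1+\frac2{a+1})$ has a negative derivative. So $\varrho_4-\varrho_2^2$ vanishes only at $a'=a$, and this zero is simple.

Let $\tilde z$ denote the projection of $z$ onto $U$. Since $B\geq I(m+2)\geq2m+4$, we have $\binom B2>B+K$. So there is a nonzero quadratic form $g$ on $U$ that vanishes at all $\tilde e_b$ and at the $K$ points $\tilde z_k$ of the candidate. The operator $g(\partial_\xi)^2$ sends $\langle\xi,z\rangle^4$ to $24g(\tilde z)^2$. It therefore annihilates $m_4$ and the candidate's fourth moment. If $N$ is a standard Gaussian vector in $U$, it sends $\|\xi\|_2^4=\frac13\E\langle\xi,N\rangle^4$ to $8\E g(N)^2>0$. Hence equality of the candidate's fourth moment with \eqref{eq:fourth} forces $a'=a$.

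At a polygon configuration, $g(\tilde z)^2$ vanishes to second order at every point. So the same operator annihilates the derivative of the candidate's fourth moment. Because the zero of $\varrho_4-\varrho_2^2$ is simple, $\dot a'=0$. \qed

\appendix

\section{Missing proofs}

\subsection{Proof of Proposition \ref{prop:prior}}

Work in the hyperplane of vectors $\xi=h-(1/K,\dots,1/K)$, and put $P(\xi)=\sum_k\xi_k^3$. Let $\rho_0$ and $\rho_1$ be smooth radial probability densities supported in a small ball, with $\rho_0>0$ on the support of $\rho_1$. For small $\epsilon>0$, the function $\rho_0-\epsilon P(\partial)\rho_1$ is an exchangeable probability density. Let $\bar t$ be the mean of the entries of $t$, and let $\tilde t$ be the centered vector. Integration by parts gives
\[
\E e^{\langle h,t\rangle}=e^{\bar t}\big(\Phi_0(\|\tilde t\|_2^2)+\epsilon P(\tilde t)\,\Phi_1(\|\tilde t\|_2^2)\big),
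\]
where $\Phi_0,\Phi_1$ are power series with constant term $1$ and $\Phi_0'(0)>0$. Hence $\kappa_2=2\Phi_0'(0)>0$ and $\kappa_3=6\epsilon>0$, and every $M_j$ is a polynomial in $s_1,s_2,s_3$. By the proof of Lemma~\ref{lem:moments}, for each $m\geq3$ the document law and the moments of degree at most three are polynomial functions of each other. \qed

\subsection{Proof of Proposition \ref{prop:hard}}

It is $\exists\R$-complete to decide whether a system $f$ of homogeneous integer polynomials has a nonzero real solution \citep{schaefer}. Apply the construction of Sec.~\ref{sec:univ} to $f$, omitting the rescaling in Lemma~\ref{lem:circles}. Take $\eta=1$ if $m\geq4$, and $\eta=0$ if $m=3$. As before, the equivalents of $\bt$, up to relabeling, correspond to the zeros of $\Lambda$ in $\Omega$.

If $f$ has only the trivial solution, the only zero is $\omega^0$, and $\bt$ is identifiable. Otherwise $f$ vanishes on a line. A segment of this line lies in the chart, so $\bt$ has infinitely many equivalents.

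The numbers $\lambda_{il}$ and $\tau_{ij}$ are rational, and the entries of $A$ lie in $\mathbb Q(\sqrt2,\ii)$. All have polynomial bit length. Take $w_{il}$ to be the $\mathsf a_i$ coordinate divided by $\gamma_{il}$, and take $R_0$ and $R$ to be integers of polynomial bit length. Each entry of $\bt$ is then obtained from such numbers by a bounded number of arithmetic operations, conjugations and $m$th roots. It is therefore algebraic of bounded degree, and a defining polynomial and an isolating interval can be computed in polynomial time. \qed

\end{document}
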